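# Weight decay gives attention a rank budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay on the key and query matrices of an attention head acts as a nuclear norm penalty on their product, and is observed to lower its rank. We ask how much query-key rank can survive in a whole transformer, summed over all heads and layers. We consider $D$ normalized residual blocks, $L2$-regularization of strength $\lambda$, and $\lambda D$ below an absolute constant. At every stationary point with regularized loss at most $1/4$, the total rank is at most $(\lambda D)^{-2D}$, whatever the width, the number of heads, the context length and the amount of data. The exponent is exact: on an associative recall task, every global minimizer has rank at least $(c/\lambda D)^{2D}$. Over all depths, the budget is $e^{\Theta(1/\lambda)}$. We also determine how much of this rank is needed. For $D\ge2$, rank $(C/\lambda D)^{4D/3}$ always suffices to come close to the minimum, up to logarithms of the context length, and this exponent is exact too.

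## 1 Introduction

Weight decay is part of most recipes for training transformers, and it does more than keep the weights small. Kobayashi, Akram and von Oswald [1] pointed out that attention layers depend on their parameters through two products, $Q=W_K^\top W_Q$ and $V=PW_V$. A layer with heads indexed by $h$ updates the tokens $x_1,\dots,x_T\in\mathbb R^d$ by

$$
x_t\leftarrow x_t+\sum_h V_h\sum_{s\in S_t}p^h_{ts}\,\bar x_s,\qquad p^h_{ts}\propto\exp(\bar x_s^\top Q_h\bar x_t), \tag{1}
$$

where $\bar x$ is the normalized token and $S_t$ is the set of positions that the mask leaves visible to $t$. They showed that the regularized loss

$$
J(\theta)=L(\theta)+\tfrac\lambda2\|\theta\|^2 \tag{2}
$$

penalizes the nuclear norms of $Q_h$ and $V_h$, and they measured the resulting drop in rank.

A bound on the nuclear norm does not bound the rank, since it allows many small singular values, spread over many heads. We therefore study the *total query-key rank*

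$$
R(\theta)=\sum_{\text{layers}}\ \sum_{\text{heads}}\operatorname{rank}Q_h .
$$

This counts the features by which the model compares tokens. It also bounds the number of heads that do more than average their context. Our question is: **at fixed $\lambda$, can $R$ keep growing with the model and the data, and if not, how large can it be?**

For the value matrices, no limit can be expected. A head with $Q=0$ can be split into any number of copies, each carrying a fraction of $V$, without changing $J$. The query-key matrices behave differently, because the gradient with respect to $Q_h$ is proportional to $V_h$. Each unit of query-key rank has to be supported by a definite amount of value norm, and the regularizer limits the value norm of all heads together.

Our contributions are the following.

- We bound $R$ at every stationary point in terms of $J/\lambda$ alone (Theorem 3.3). At depth $D$, the bound is a polynomial of degree $2D$.
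- We show that degree $2D$ is optimal at every depth. On an associative recall task, it is attained by every global minimizer (Theorem 3.5).
- We show that the rank needed for near-optimality obeys a different law, with exponent $4D/3$ for $D\ge2$ (Theorems 3.6 and 3.7). In the worst case, weight decay thus leaves the $3/2$ power of the rank that is needed.

## 2 Related Work

The link between $L2$-regularized factors and the nuclear norm is classical [2]. It has been applied to factorized layers [3], to deep linear networks [4], and to attention [1]. Han et al. [5] confirm that the rank of attention matrices falls as weight decay grows, while finding nearly full rank at the default strength. These works identify the penalty or measure its effect. They do not bound the rank of a transformer's attention.

Explicit rank bounds are known in other forms. Galanti et al. [6] show that SGD with weight decay brings each weight matrix close to one whose rank is proportional to the batch size and to the number of positions at which the matrix is applied, and inversely proportional to the learning rate and to $\lambda$. Chen, Yi and Yang [7] obtain approximate low rank when all minibatch gradients are small. Kuzborskij and Abbasi-Yadkori [8] control an average stable rank at stationary points of homogeneous networks. For low-rank adaptation, dimension counting gives bounds that depend on the sample size or on the dimensions of the architecture [9, 10]. Our bound concerns the exact rank, summed over the network, and involves none of these quantities. It starts from two standard ingredients: the optimality conditions of nuclear norm problems [11], and Lipschitz estimates for attention in the largest token norm [12]. Most of our work goes into the matching lower bounds and the second exponent.

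A separate literature studies the rank that attention needs in order to represent a function [13, 14, 15]. Theorem 3.7 uses a two-point version of the nearest-neighbor task of Amsel, Yehudai and Bruna [15]. Our question differs in that the weights must be affordable under (2), and this is what sets the exponent. The proof of Theorem 3.6 combines Maurey's sampling argument [16] with the idea behind Hutch++ [17], which is to keep the large singular values and sketch the rest.

## 3 Theoretical results

All proofs are in Appendix A. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. A sequence of tokens has norm $\|X\|_\infty=\max_t\|x_t\|$.

#### 3.1.1 Architecture

Tokens are normalized by $\bar x=x/\sqrt{1+\|x\|^2}$. This is a rescaled RMS normalization, which is 1-Lipschitz and maps into the unit ball.

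A transformer is a composition of $D$ residual blocks. A block is either an attention block (1) or a feed-forward block $x_t\leftarrow x_t+W_2\,\psi(W_1\bar x_t)$, with $\psi$ continuously differentiable and 1-Lipschitz. Each attention block has its own mask, with every $S_t$ nonempty. The number of heads and all dimensions are arbitrary.

We call $B(\theta)=\frac12\|\theta\|^2$ the *cost*. By [2], $\|W_K^\top W_Q\|_*\le\frac12(\|W_K\|^2+\|W_Q\|^2)$, with equality for balanced factors, and likewise for $PW_V$. Summing over all heads of all blocks gives

$$
\sum_h\big(\|Q_h\|_*+\|V_h\|_*\big)\le B(\theta)\le J(\theta)/\lambda. \tag{3}
$$

#### 3.1.2 Losses

The loss is $L(\theta)=\mathbb E\,\ell_y(X^{\rm out})$, for any distribution of inputs and labels with $L(0)<\infty$. Each $\ell_y$ is continuously differentiable and satisfies

$$
\sum_t\|\nabla_{x_t}\ell_y\|\le\min(1,\ell_y). \tag{4}
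$$

This covers cross-entropy, averaged over positions, with fixed unembedding vectors of diameter at most 1. Indeed, if $p_y$ is the probability given to the correct label, the gradient has norm at most $1-p_y\le-\log p_y$. Our lower bounds use the logistic loss $\phi(s)=\log(1+e^{-s})$.

#### 3.1.3 Amplification

Define

$$
\Lambda(M)=\Big(1+\frac{2M}{D}\Big)^{2D-2},\qquad \Gamma(M)=M^2\Lambda(M),\qquad K=(\lambda D)^{-2D}.
$$

**Lemma 3.1.** *If $B(\theta)\le M$, then the blocks that follow any given block form a $\Lambda(M)$-Lipschitz map for $\|\cdot\|_\infty$. Moreover, $\Gamma(M)\le(1+3M/D)^{2D}$. In particular, $\Gamma(\frac1{4\lambda})\le K$ when $\lambda D\le\frac14$.*

### 3.2 The budget at stationary points

We first relate the rank of one head to the size of its value matrix.

**Lemma 3.2.** *Let $\theta$ be a stationary point of $J$. For a head $h$, let $\delta_t$ be the gradient of $\ell_y$ with respect to token $t$ at the output of its block. Then*

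$$
\lambda\operatorname{rank}Q_h\le\|V_h\|_{\rm op}\ \mathbb E\sum_t\|\delta_t\|.
$$

By (3), the right-hand side can be summed over all heads.

**Theorem 3.3.** *Let $\theta$ be a stationary point of $J$, and let $M=J(\theta)/\lambda$. Then*

$$
R(\theta)\le\tfrac14\Gamma(M)\le\tfrac14\Big(1+\frac{3M}{D}\Big)^{2D}\le\tfrac14e^{6M}.
$$

*In particular, $R(\theta)\le(\lambda D)^{-2D}$ if $J(\theta)\le\frac14$ and $\lambda D\le\frac14$. For a single attention block and convex $\ell_y$, every stationary point also satisfies*

$$
\lambda^2R(\theta)\le L(\theta)\,\big(L(0)-L(\theta)\big).
$$

The threshold $1/4$ is a convenience. Any other constant changes the bound by a factor $C^D$, and global minimizers always satisfy $J\le L(0)$.

Thus, however many heads and layers we provide, all but a bounded number of heads at a global minimizer attend exactly uniformly. The bound also adapts to easy tasks. If some network of cost $B_0$ has loss at most $\lambda B_0$, then global minimizers have $M\le2B_0$, however small $\lambda$ is.

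### 3.3 Case study: associative recall

Theorem 3.3 uses a worst-case Lipschitz constant and only first-order conditions, so it might be far from the truth for minimizers. We now show that its exponent is attained.

Let $\mathbb R^d=\mathbb R^N\oplus\mathbb Re$, with $e$ a unit vector, and let $I_N$ be the projector onto $\mathbb R^N$. Draw $\xi$ uniformly from the unit sphere of $\mathbb R^N$. The input and the label are

$$
(x_1,\dots,x_5)=(\xi+e,\ -\xi-e,\ e,\ -e,\ z),\qquad y=\operatorname{sign}\langle\xi,z\rangle .
$$

The first two tokens store the keys $\pm\xi$ with values $\pm1$. The next two are constant anchors, and the last is the query. We use two versions of the task.

- In *exact recall*, $z=\pm\xi$ with a fair sign.
- In *nearest-key recall*, $z$ is uniform on the sphere and independent of $\xi$.

The loss is $\phi(yf)$, where $f=\langle e,x_5^{\rm out}\rangle$. All $D$ blocks are attention blocks with head dimension at least $N$. Positions 1 to 4 attend only to themselves. Position 5 attends to $\{1,2\}$ in the first block and to $\{3,4\}$ in the later ones.

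A natural solution compares key and query in the first block, and uses the other blocks to amplify the result. Given numbers $v_l,q_l\ge0$, the *aligned network* has one nonzero head per block, with balanced factors and

$$
V_l=v_l\,ee^\top,\qquad Q_1=\frac{q_1}{N}I_N,\qquad Q_l=q_l\,ee^\top\quad(l\ge2).
$$

Its cost is $\sum_l(v_l+q_l)$. The anchors enter block $l$ as $\pm\tau_le$, where $\tau_1=1$, $\tau_{l+1}=\tau_l+v_l\bar\tau_l$ and $\bar\tau_l=\tau_l/\sqrt{1+\tau_l^2}$. By (1), token 5 leaves block $l$ as $z+ys_le$, with

$$
s_1=\frac{v_1}{\sqrt3}\tanh\frac{q_1|\langle\xi,z\rangle|}{\sqrt6\,N},\qquad s_l=\Phi_l(s_{l-1}),\qquad \Phi_l(s)=s+v_l\bar\tau_l\tanh\frac{q_l\bar\tau_l\,s}{\sqrt{2+s^2}}. \tag{5}
$$

Put $\Phi=\Phi_D\circ\dots\circ\Phi_2$, which is the identity if $D=1$. The maps $\Phi_l$ and $\Phi$ are increasing and concave on $[0,\infty)$, vanish at 0, and do not depend on $q_1$.

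**Lemma 3.4.** *Let $\lambda D\le c$ and $K_0=(64\lambda D)^{-2D}$. Take $N=\lfloor K_0/3\rfloor$ for exact recall, and $N=\lfloor(K_0/30)^{2/3}\rfloor$ for nearest-key recall. In both cases, $\min J\le0.243$.*

We use these values of $N$ from now on.

**Theorem 3.5.** *Let $D\ge1$ and $\lambda D\le c$. For exact recall with one head per block, every global minimizer of $J$ satisfies*

$$
\Big(\frac{c}{\lambda D}\Big)^{2D}\le R(\theta)\le\Big(\frac1{\lambda D}\Big)^{2D}.
$$

The rank is high because high rank reduces variance. A positive semidefinite $Q_1$ of given trace on $\mathbb R^N$ produces the same mean score whatever its rank, but the score fluctuates less when the rank is large. The proof shows that no choice of later blocks can repair these fluctuations at a competitive cost.

Taking $D=\lfloor c/(3\lambda)\rfloor$ in Theorem 3.5 matches the last bound of Theorem 3.3. As $\lambda\to0$, the largest rank of a global minimizer with $J\le\frac14$, over all tasks and all depths, is therefore $e^{\Theta(1/\lambda)}$.

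### 3.4 How much of the rank is needed

Since the high rank in Theorem 3.5 only reduces variance, one expects a network of much smaller rank to be almost as good. This holds for every task.

**Theorem 3.6.** *Consider any architecture and loss as in Section 3.1. Let $M=\min J/\lambda$ and $\varepsilon>0$. The same architecture has parameters $\theta'$ with*

$$
J(\theta')\le\min J+\varepsilon,\qquad R(\theta')\le6M^2+C\Big(\frac{D\,\Gamma(M)\log^2(2T)}{\varepsilon}\Big)^{2/3}.
$$

*In particular, if $D\ge2$, $\lambda D\le\frac14$, $\min J\le\frac14$ and $\varepsilon\le1$, then*

$$
R(\theta')\le\varepsilon^{-2/3}\log^{4/3}(2T)\,\Big(\frac{C}{\lambda D}\Big)^{4D/3}.
$$

The exponent cannot be lowered, even for $T=5$ and constant $\varepsilon$.

**Theorem 3.7.** *Let $D\ge1$ and $\lambda D\le c$. For nearest-key recall with any number of heads, every $\theta$ with $J(\theta)\le\min J+\frac1{200}$ satisfies*

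$$
R(\theta)\ge\Big(\frac{c}{\lambda D}\Big)^{4D/3}.
$$

## 4 Discussion

Under $L2$-regularization, all heads of a transformer share one budget of query-key rank. Adding heads, width or data does not raise it. Adding depth does, because later blocks can amplify a faint comparison made by an earlier one. This stops helping at depths of order $1/\lambda$. The regularizer is also an inefficient rank minimizer: in the worst case it keeps rank $\lambda^{-2D}$ where $\lambda^{-4D/3}$ would do.

The results are worst-case and theoretical, and we ran no experiments. We did not optimize the constants, and at practical values of $\lambda$ the budget exceeds the size of current models. Lemma 3.2 is the statement most easily compared with a trained network, since both of its sides can be measured.

The setting has further limits. We study the objective (2), and make no claim about AdamW. We normalize tokens to the unit ball without a trainable gain, and a normalization to radius $\sqrt d$ would bring $d$ into the bounds. Rotary position encodings are not covered, because the scores then no longer depend on $W_K^\top W_Q$ alone.

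Two questions remain. For $D\ge2$, our lower bounds use a mask that changes after the first block, and we do not know the exponents under the plain causal mask. For $D=1$, Theorems 3.6 and 3.7 do not match.

## A Proofs of theoretical results

Global minimizers exist because $J$ is continuous and coercive. The parameter gradients are locally bounded, uniformly over the data, so we may differentiate under the expectation.

### A.1 Proof of Lemma 3.1

Move the input of an attention block at speed at most 1 in $\|\cdot\|_\infty$. Each normalized token moves at speed at most 1, and each logit of head $h$ at speed at most $2\|Q_h\|_{\rm op}$. The derivative of $\sum_sp_{ts}\bar x_s$ is the mean of the token velocities plus the covariance of $\bar x_s$ with the logit velocity, both under $p_{t\cdot}$. Its norm is therefore at most $1+2\|Q_h\|_{\rm op}$.

An attention block of cost $b$ thus has Lipschitz constant at most

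$$
1+\sum_h\|V_h\|_{\rm op}(1+2\|Q_h\|_{\rm op})\le1+b+\tfrac12b^2\le(1+b)^2.
$$

A feed-forward block has constant at most $1+\|W_1\|\|W_2\|\le1+b$. For $D\ge2$, the inequality of arithmetic and geometric means bounds the product of the factors $(1+b)^2$ over blocks $2,\dots,D$ by $(1+\frac M{D-1})^{2D-2}\le\Lambda(M)$. For $D=1$ the product is empty.

Finally, with $u=M/D$, the binomial theorem gives

$$
(1+3u)^{2D}\ge\binom{2D}2u^2(1+2u)^{2D-2}\ge\Gamma(M).
$$

If $\lambda D\le\frac14$, then $1+\frac3{4\lambda D}\le\frac1{\lambda D}$, which gives the last claim. ∎

### A.2 Proof of Lemma 3.2

Drop the index $h$ and let $G=\nabla_QL$. Stationarity gives $W_KG=-\lambda W_Q$ and $W_QG^\top=-\lambda W_K$, so $W_KGG^\top=\lambda^2W_K$. Hence $\lambda$ is a singular value of $G$ with multiplicity at least $\operatorname{rank}W_K$, and

$$
\lambda\operatorname{rank}Q\le\|G\|_*.
$$

Let $\Sigma_t$ be the covariance matrix of $\bar x_s$ under $p_{t\cdot}$, so that $\|\Sigma_t\|_{\rm op}\le1$. Differentiating (1) gives

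$$
G=\mathbb E\sum_t\Sigma_tV^\top\delta_t\,\bar x_t^\top .
$$

Each summand has rank at most one and norm at most $\|V\|_{\rm op}\|\delta_t\|$. The triangle inequality for $\|\cdot\|_*$ concludes the proof. ∎

### A.3 Proof of Theorem 3.3

The norm $\sum_t\|\delta_t\|$ is dual to $\|\cdot\|_\infty$. By Lemma 3.1 and (4), it is at most $\Lambda(M)\ell_y$ at the output of any block. Summing Lemma 3.2 over all heads gives

$$
\lambda R\le\Lambda(M)\,L\sum_h\|V_h\|_*\le\Lambda(M)\,L\,B. \tag{6}
$$

Since $L/\lambda+B=M$, we have $LB/\lambda\le M^2/4$. With Lemma 3.1, this proves the general bounds.

For a single attention block, $\Lambda=1$. Stationarity in the two factors of $V_h$ gives

$$
\lambda\|P\|^2=\lambda\|W_V\|^2=-\langle\nabla_{V_h}L,V_h\rangle .
$$

The output is affine in $(V_h)_h$, and equals the input when all $V_h$ vanish. By convexity,

$$
\lambda\sum_h\|V_h\|_*\le-\sum_h\langle\nabla_{V_h}L,V_h\rangle\le L(0)-L(\theta).
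$$

Inserting this in the first inequality of (6) proves the last claim. ∎

### A.4 Proof of Lemma 3.4

Take the aligned network with $v_l=q_l=b:=1/(16\lambda D)$. We may assume $b\ge8$. Its penalty is $2bD\lambda=\frac18$.

Put $s_0=|\langle\xi,z\rangle|/N$. Since $\bar\tau_l\ge1/\sqrt2$, equation (5) gives $s_l\ge\frac b2\tanh(bs_{l-1}/5)$ for every $l\ge1$ with $s_{l-1}\le3$. Also $\tanh a\ge\frac34\min(a,1)$ for $a\ge0$, and $\Phi_l(s)\ge s$. Hence $s_l\ge\min(3,(b/4)^2s_{l-1})$ in all cases, and

$$
yf=s_D\ge\min\big(3,\ K_0|\langle\xi,z\rangle|/N\big).
$$

For exact recall, this margin is always at least 3.

For nearest-key recall, the density of $\langle\xi,z\rangle$ is at most $\sqrt{N/2\pi}$. So $|\langle\xi,z\rangle|\ge0.1/\sqrt N$ with probability at least $0.9$. On that event the margin is at least 3, and it is always nonnegative.

In both cases, $J\le\phi(3)+0.1\log2+\frac18<0.243$. ∎

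### A.5 Proof of Theorem 3.5

The upper bound follows from Theorem 3.3 and Lemma 3.4. For the lower bound, we first compare a minimizer with an aligned network. We then deduce that the signal leaving the first block is nearly constant, and show that this forces a high rank.

Fix a global minimizer. Let $v_l=\|V_l\|_*$ and $q_l=\|Q_l\|_*$, and let $\tau_l,\Phi_l,\Phi$ belong to the aligned network with these values. We omit the index for the first block. Both $V$ and $Q$ are nonzero: otherwise $f$ depends only on $z$, which is independent of $y$, and $L\ge\log2$. By (3), $\sum_l(v_l+q_l)\le\frac1{4\lambda}$.

Since $s|\phi'(s)|\le1$ for $s\ge0$, we have

$$
\phi(ts)\ge\phi(s)-\log t\qquad(s\ge0,\ t\ge1). \tag{7}
$$

#### A.5.1 The first block

Given $z$, there are two equally likely examples, with $y=\pm1$ and $\xi=\pm z$. After the first block, their fifth tokens are

$$
x^\pm=z+\tfrac1{\sqrt3}V(e\pm z)\tanh(\gamma\pm\mu),\qquad \mu=\frac{z^\top Qz}{\sqrt6},\quad\gamma=\frac{e^\top Qz}{\sqrt6}.
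$$

Let $d_l$ be half the distance between these two tokens after block $l$. Since $\tanh$ is odd and 1-Lipschitz,

$$
d_1\le S(z):=\tfrac1{\sqrt{18}}\Big(\|Ve\|\,|z^\top Qz|+\|Vz\|\,|e^\top Qz|\Big). \tag{8}
$$

Suppose first that $Q=ab^\top$ with unit vectors $a,b$. By Cauchy–Schwarz, the mean of the bracket is at most

$$
\frac{\|Ve\|\,\|I_Na\|+\|VI_N\|\,|e^\top a|}{N}\le\frac{\|V\|}{N}\le\frac vN .
$$

The bracket is a seminorm in $Q$, so the singular value decomposition gives, for general $Q$,

$$
\mathbb ES\le\frac{vq}{\sqrt{18}\,N}. \tag{9}
$$

#### A.5.2 The later blocks

We claim that

$$
L(\theta)\ge\mathbb E\,\phi(\Phi(S))-CD^5/N. \tag{10}
$$

By convexity and monotonicity of $\phi$, the loss conditional on $z$ is at least $\phi(d_D)$. This proves (10) for $D=1$, so let $D\ge2$.

By induction, the anchors enter block $l$ as $\pm a_l$, where $a_l$ is deterministic and $\|a_l\|\le\tau_l$. For $l\ge2$, block $l$ acts on token 5 by

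$$
x\mapsto x+V_l\bar a_l\tanh(\bar a_l^\top Q_l\bar x).
$$

Let $\Pi$ project onto the orthogonal complement of the $D$ vectors $Ve,V_2\bar a_2,\dots,V_D\bar a_D$. The later blocks do not change $\Pi x^\pm$. Put

$$
\zeta=\min\big(1,\ |1-\langle\Pi x^+,\Pi x^-\rangle|\big).
$$

Consider the two tokens at the input of a later block. Call them $x^\pm$ again, let $s$ be half their distance, and set $w^\pm=(x^\pm,1)\in\mathbb R^{d+1}$. The Dunkl–Williams inequality [18] states that nonzero Euclidean vectors satisfy

$$
\Big\|\frac{w^+}{\|w^+\|}-\frac{w^-}{\|w^-\|}\Big\|\le\frac{2\|w^+-w^-\|}{\|w^+\|+\|w^-\|}.
$$

For any orthogonal projector $\Pi'$, the map $2\Pi'-I$ is an isometry, so $\|w^+\|\|w^-\|\ge\langle w^+,(2\Pi'-I)w^-\rangle$. Therefore

$$
\tfrac14\big(\|w^+\|+\|w^-\|\big)^2=s^2+\tfrac12\big(\|w^+\|\|w^-\|+\langle w^+,w^-\rangle\big)\ge s^2+\langle\Pi'w^+,\Pi'w^-\rangle .
$$

One of the choices $\Pi'=\Pi\oplus1$ and $\Pi'=0\oplus1$ makes the last term at least $2-\zeta$. Since $\bar x^\pm$ consists of the first $d$ coordinates of $w^\pm/\|w^\pm\|$, we obtain

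$$
\tfrac12\|\bar x^+-\bar x^-\|\le\frac{s}{\sqrt{2-\zeta+s^2}}\le(1+\zeta)\frac s{\sqrt{2+s^2}} .
$$

We also have $\frac12|\tanh a-\tanh a'|\le\tanh\frac{|a-a'|}2$ for all real $a,a'$. Together with concavity, these bounds give $d_l\le(1+\zeta)\Phi_l(d_{l-1})$, and then $d_D\le(1+\zeta)^{D-1}\Phi(S)$. By (7),

$$
L(\theta)\ge\mathbb E\,\phi(\Phi(S))-D\,\mathbb E\zeta .
$$

It remains to bound $\mathbb E\zeta$. We have $\Pi x^\pm=\Pi(z+t_\pm Vz)$ with $|t_\pm|\le\|Qz\|/3$, so

$$
\zeta\le\|z-\Pi z\|^2+\|Qz\|\,|z^\top\Pi Vz|+\|Qz\|^2\|Vz\|^2 .
$$

For a unit vector $a$, we have $\mathbb E\langle a,z\rangle^2\le1/N$ and $\mathbb E\langle a,z\rangle^4\le3/N^2$. Decomposing $Q$ and $V$ into rank-one terms and applying Cauchy–Schwarz yields

$$
\mathbb E\zeta\le\frac DN+\frac{2vq}{N^{3/2}}+\frac{3v^2q^2}{N^2}.
$$

Since $D\ge2$, we have $vq\le\lambda^{-2}\le(64D)^2\sqrt{K_0}\le CD^2\sqrt N$. Thus $\mathbb E\zeta\le CD^4/N$, which proves (10).

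#### A.5.3 The signal is nearly constant

Put $\beta=v/(\sqrt{18}\,\lambda N)$ and $\sigma=S/\beta$. By (9), $\mathbb E\sigma\le\lambda q$. Define

$$
H(u)=\phi(\Phi(\beta u))+u\qquad(u\ge0),
$$

and let $u_*$ minimize $H$. Then $u_*\le H(0)=\log2$. By (10),

$$
H(u_*)\le\mathbb EH(\sigma)\le L(\theta)+\lambda q+CD^5/N. \tag{11}
$$

Now compare $\theta$ with the aligned network in which $q_1$ is replaced by $u_*/\lambda$. By (5), this network has $s_1=\beta u_*\tanh(\alpha)/\alpha$, where $\alpha=u_*/(\sqrt6\,\lambda N)$. By concavity of $\Phi$ and (7), its loss is at most

$$
\phi(\Phi(\beta u_*))+\log(\alpha/\tanh\alpha)\le\phi(\Phi(\beta u_*))+\alpha^2 .
$$

Here $\alpha^2\le(\lambda N)^{-2}\le CD^2/N$. All its other matrices have the same nuclear norms as those of $\theta$. Optimality of $\theta$ and (3) therefore give $L(\theta)+\lambda q\le H(u_*)+CD^2/N$. With (11), we get

$$
\mathbb EH(\sigma)-H(u_*)\le CD^5/N. \tag{12}
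$$

We next bound $u_*$ from below. If $c$ is small enough, the right-hand side of (11) is at most $0.3<\phi(1)$. Hence $\Phi(\beta u_*)\ge1$. By Lemma 3.1, $\Phi$ is $\Lambda$-Lipschitz with $\Lambda=\Lambda(\frac1{4\lambda})$, and $\Lambda v\le4\lambda K$. So

$$
u_*\ge\frac1{\Lambda\beta}\ge\frac NK. \tag{13}
$$

The function $F(u)=e^{-\phi(\Phi(\beta u))}$ is concave on $[0,\infty)$, because it is the logistic sigmoid of a nonnegative concave function. Since $u_*>0$, we have $H'(u_*)=0$, which means $F'(u_*)=F(u_*)$. Writing $w=u-u_*>-1$, concavity gives $F(u)\le F(u_*)(1+w)$. Hence

$$
H(u)-H(u_*)\ge w-\log(1+w)\ge\tfrac14\min(w^2,|w|).
$$

Together with (12), this shows that

$$
\mathbb E|\sigma(z)-u_*|\le C\sqrt{D^5/N}. \tag{14}
$$

#### A.5.4 A nearly constant signal requires high rank

Formula (8) extends $\sigma$ to a function on $\mathbb R^N$ that is homogeneous of degree 2. Let $g$ be a centered Gaussian vector in $\mathbb R^N$ with covariance $I_N/N$. Its norm and direction are independent, $\mathbb E\|g\|^2=1$, and $\operatorname{Var}\|g\|^2=2/N$. So (14) gives

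$$
\mathbb E|\sigma(g)-u_*|\le\rho:=C\sqrt{D^5/N}.
$$

Let $r=\operatorname{rank}Q\ge1$. Let $U\subset\mathbb R^N$ be the span of the ranges of $I_NQ$ and $I_NQ^\top$, so that $\dim U\le2r$. Write $g=g_U+g_\perp$, and set

$$
g'=(1+\eta)g_U+g_\perp,\qquad\eta=\frac1{10\sqrt r}.
$$

The relative entropy of the law of $g$ with respect to that of $g'$ is at most $2r\eta^2=0.02$. By Pinsker's inequality, the two laws are within $0.1$ in total variation. We now have three events:

1. $\sigma(g)\ge u_*-10\rho$, with probability at least $0.9$, by Markov's inequality.
2. $\sigma(g')\le u_*+10\rho$, with probability at least $0.8$, by Markov's inequality and the total variation bound.
3. $\langle Vg_U,Vg_\perp\rangle\ge0$, with probability at least $0.5$, by symmetry.

With positive probability, all three hold. The third implies $\|Vg'\|\ge\|Vg\|$. Since $Qg_\perp=Q^\top g_\perp=0$, formula (8) then gives $\sigma(g')\ge(1+\eta)\sigma(g)$. Hence $(1+\eta)(u_*-10\rho)\le u_*+10\rho$, and so $\eta u_*\le21\rho$.

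By (13) and $N\ge64^{-2D}K/6$, we conclude that

$$
r\ge\Big(\frac{u_*}{210\rho}\Big)^2\ge\frac{N^3}{CD^5K^2}\ge c^{2D}K. \qquad∎
$$

### A.6 Proof of Theorem 3.6

We use two standard moment inequalities, valid for $r\ge2$.

- A polynomial $Y$ of degree 2 in independent random signs satisfies $\|Y\|_{L^r}\le(r-1)\|Y\|_{L^2}$ [19, Theorem 9.21].
- Independent centered Euclidean random vectors satisfy $\|\sum_jZ_j\|_{L^r}\le C\sqrt r\,(\sum_j\|Z_j\|_{L^r}^2)^{1/2}$. This follows from symmetrization, the Khintchine–Kahane inequality and Minkowski's inequality [20].

Let $\theta$ be a global minimizer. We may assume $M>0$. Fix a real number $k\ge M^2$, and put $\omega=M/k$ and $b_h=\|Q_h\|_*+\|V_h\|_*$. By (3), $\sum_hb_h\le M$.

**A random low-rank network.** Let $Q_h^-=\sum_js_ju_jw_j^\top$ be the part of the singular value decomposition of $Q_h$ with $0<s_j\le\omega$. With independent random signs $\epsilon_j$, define

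$$
Y_h=\Big(\sum_j\epsilon_j\sqrt{s_j}\,u_j\Big)\Big(\sum_j\epsilon_j\sqrt{s_j}\,w_j\Big)^{\!\top}.
$$

This matrix has rank at most one, mean $Q_h^-$, and nuclear norm $\|Q_h^-\|_*$. We define $Q_h'$ independently for each head.

- If $b_h\ge\omega$, replace the part $Q_h^-$ of $Q_h$ by the average of $\lceil b_h/\omega\rceil$ independent copies of $Y_h$.
- If $b_h<\omega$, then $Q_h=Q_h^-$. Let $Q_h'=(\omega/b_h)Y_h$ with probability $b_h/\omega$, and $Q'_h=0$ otherwise.

In both cases,

$$
\mathbb EQ_h'=Q_h,\qquad\mathbb E\|Q_h'\|_*\le\|Q_h\|_*,\qquad\mathbb E\operatorname{rank}Q'_h\le3b_h/\omega .
$$

The range of $Q_h'$ lies in that of $Q_h$, so it fits in the same head. Let $\theta'$ use balanced factors of the $Q'_h$, and keep all other weights. Then $\mathbb EB(\theta')\le B(\theta)$ and $\mathbb ER(\theta')\le3k$.

**Error in one logit.** For fixed $x,x'$ in the unit ball, we claim that

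$$
\|x^\top(Q_h'-Q_h)x'\|_{L^r}\le2r\,\omega\min\big(1,\sqrt{\omega/b_h}\big). \tag{15}
$$

If $b_h<\omega$, the variable is bounded by $2\omega$. Otherwise, write

$$
x^\top(Y_h-Q_h^-)x'=\sum_{i\ne j}\epsilon_i\epsilon_j\alpha_i\alpha'_j,\qquad\text{with }\|\alpha\|^2,\|\alpha'\|^2\le\omega .
$$

This has variance at most $2\omega^2$. Averaging reduces the variance to at most $2\omega^3/b_h$, and the first moment inequality gives (15).

**Error in one block.** Fix the input of a block, and let $\Delta^h_{ts}=\bar x_s^\top(Q'_h-Q_h)\bar x_t$. To first order, the output of head $h$ at position $t$ changes by

$$
Z_{h,t}=V_h\sum_sp^h_{ts}\,\Delta^h_{ts}\Big(\bar x_s-\sum_{s'}p^h_{ts'}\bar x_{s'}\Big).
$$

These vectors are centered and independent across heads. By (15) and Minkowski's inequality, $\|Z_{h,t}\|_{L^r}\le4r\sqrt{b_h}\,\omega^{3/2}$.

Along the segment from $Q_h$ to $Q_h'$, the second derivative of $\sum_sp_{ts}\bar x_s$ equals $\mathbb E_p[(\bar x-\mathbb E_p\bar x)(\Delta-\mathbb E_p\Delta)^2]$, where $p$ denotes the current attention weights. Its norm is at most $2\max_s(\Delta^h_{ts})^2$. The Taylor remainder of head $h$ is therefore at most $b_h\max_{s,t}(\Delta^h_{ts})^2$.

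Take $r=2+2\log T$, and bound each maximum by the corresponding $\ell^r$ norm, which loses only a constant factor. By the second moment inequality and (15), the expected change of the block output in $\|\cdot\|_\infty$ is at most

$$
Cr^{3/2}\sqrt M\,\omega^{3/2}+Cr^2M\omega^2\le Cr^2M^2k^{-3/2}.
$$

The last step uses $k\ge M^2$.

**Error in the network.** Replace the blocks one at a time, from first to last. At each step, the input of the block is independent of the randomness in that block. The later blocks are still the original ones, so they are $\Lambda(M)$-Lipschitz. The loss is 1-Lipschitz by (4). Hence

$$
\mathbb EJ(\theta')-J(\theta)\le CD\log^2(2T)\,\Gamma(M)\,k^{-3/2}.
$$

Choose the smallest $k\ge M^2$ for which the right-hand side is at most $\varepsilon/2$. The two variables $(J(\theta')-J(\theta))/\varepsilon$ and $R(\theta')/(6k)$ are nonnegative, and their sum has mean at most 1. So for some realization both are at most 1, which proves the first claim.

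For the second claim, $\Gamma(M)\le K$ by Lemma 3.1, and $M^2\le D^2(\lambda D)^{-2}\le D^2K^{2/3}$ when $D\ge2$. The powers of $D$ are absorbed in $C^{4D/3}$. ∎

### A.7 Proof of Theorem 3.7

By Lemma 3.4, $J(\theta)\le\frac14$. Suppose that $R(\theta)\le k:=N/200$. We construct a reflection of the key that usually flips the label but barely changes the output.

All sums below run over the heads of the first block. Put $v=\sum_h\|V_h\|_*$, $q=\sum_h\|Q_h\|_*$ and $\Lambda=\Lambda(\frac1{4\lambda})$. By (3) and Lemma 3.1, $\Lambda vq\le K/4$.

Let $U\subset\mathbb R^N$ be spanned by the ranges of the matrices $I_NQ_h$, together with the right singular vectors of the matrices $V_hI_N$ whose singular values exceed $v/k$. Then $\dim U\le2k=N/100$. Let $\Pi$ project onto the orthogonal complement of $U$ in $\mathbb R^N$. For every $h$,

$$
\Pi Q_h=0,\qquad\|V_h\Pi\|^2\le v^2/k .
$$

Set $u=\Pi z/\|\Pi z\|$ and $\xi'=\xi-2\langle\xi,u\rangle u$. The pair $(\xi',z)$ has the same law as $(\xi,z)$. Let $y'$ and $f'$ be its label and output.

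**The label usually flips.** Write $z=z_U+\Pi z$. Then $\langle\xi',z\rangle=-\langle\xi,\Pi z-z_U\rangle$. So $y'=y$ exactly when the hyperplane $\xi^\perp$ separates $\Pi z+z_U$ from $\Pi z-z_U$. Given $z$, this has probability $\frac2\pi\arcsin\|z_U\|\le\|z_U\|$. Hence

$$
\mathbb P(y'=y)\le\sqrt{\dim U/N}\le0.1 .
$$

**The output barely changes.** After the first block, token 5 equals

$$
x=z+\frac1{\sqrt3}\sum_hV_h(\xi+e)\tanh\frac{(\xi+e)^\top Q_hz}{\sqrt6}.
$$

Let $x'$ be the same token for the key $\xi'$. Since $u^\top Q_h=0$, the reflection leaves every logit unchanged, and

$$
\|x-x'\|\le\tfrac23|\langle\xi,u\rangle|\sum_h\|V_hu\|\,\|Q_hz\| .
$$

Given $z$, the mean of $|\langle\xi,u\rangle|$ is at most $N^{-1/2}$. The vector $u$ is uniform on the unit sphere of a space of dimension at least $0.99N$. By Cauchy–Schwarz,

$$
\mathbb E\|x-x'\|\le\frac23\cdot\frac1{\sqrt N}\cdot\frac v{\sqrt{0.99Nk}}\cdot\frac q{\sqrt N}\le\frac{10\,vq}{N^2}.
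$$

In the later blocks, token 5 sees only the anchors, which do not depend on the data. So $f$ is a $\Lambda$-Lipschitz function of $x$, and $\mathbb E|f-f'|\le2.5K/N^2$.

**Conclusion.** When $y'=-y$, convexity gives $\phi(yf)+\phi(y'f')\ge2\log2-\frac12|f-f'|$. Both terms on the left are always nonnegative and have mean $L(\theta)$. Therefore

$$
L(\theta)\ge0.9\log2-K/N^2 .
$$

We have $N\ge\frac12(64^{-2D}K/30)^{2/3}$, so $N^2\ge4K$ once $\lambda D\le c$. Then $L(\theta)>0.37$, which contradicts $J(\theta)\le\frac14$. Hence

$$
R(\theta)>\frac N{200}\ge\Big(\frac c{\lambda D}\Big)^{4D/3}. \qquad∎
$$
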